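# Why Medians and Coin Tosses Suffice for Tail-Risk Model Selection: A Short Proof of a Minimax Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhong (2026) determined the minimax regret of choosing, among $K$ models with heavy-tailed losses, the one with the smallest Expected Shortfall (ES). With $n$ observations per model, the regret has order $\sqrt{\log K/n}$ when the models share their inputs, and order $(\log K/n)^{\gamma}$, for an explicit $\gamma<1/2$, when they do not.

We give a short, self-contained proof of the whole theorem, including the lower bound with a known reference distribution and known quantiles. Both upper bounds follow from variance calculations and a median over blocks. Both lower bounds reduce to finding one biased coin among $K$. For independent evaluation, the reduction uses the fact that shifting an exponential tail is the same as changing its probability. The proof needs no fitted quantiles, exponential concentration inequalities, or entropy. It gives explicit constants and covers every $K\ge2$.

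## 1 Introduction

Two models can each have losses of infinite variance and still incur similar losses on any given input. Evaluating them on the same inputs should then make them easier to compare. Zhong (2026, Theorem 1) made this precise for selection by ES. Suppose that a reference loss has a bounded $p$th moment, $1<p<2$, and that each candidate loss lies within a fixed $L^r$ distance of it, $2\le r\le\infty$. Then the minimax regrets under synchronized and independent evaluation satisfy

$$
\mathfrak R_{\rm sync}\asymp\sqrt{\frac{\log K}{n}},\qquad
\mathfrak R_{\rm ind}\asymp\Big(\frac{\log K}{n}\Big)^{\gamma},\qquad
\gamma=\frac{p(1-1/r)}{p+2-2p/r}.
$$

The original proof is the only one we know of. It analyzes two cross-fitted estimators with the Dvoretzky–Kiefer–Wolfowitz (DKW) and Bernstein inequalities, and it applies Fano's inequality to three hard families.

We derive the theorem from three lemmas, each proved in a few lines. The first reduces the estimation of ES to the estimation of a mean. The second passes from one candidate to $K$ candidates. The third bounds the chance of finding a biased coin. The inequalities we take for granted are those of Markov, Hölder, Minkowski, and Jensen. Section 4 explains the argument, and Appendices B–D contain the complete proof.

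## 2 The Two Sampling Experiments

We keep the setting of Zhong (2026). Given $\alpha\in(0,1)$, put $\tau=1-\alpha$ and $\kappa=\min\{\alpha,\tau\}$. Write $z_+=\max\{z,0\}$, $y\wedge z=\min\{y,z\}$, and $[K]=\{1,\dots,K\}$. Logarithms are natural, and $1/\infty=0$. For integrable $Z$, we define ES by the formula of Rockafellar & Uryasev (2000):

$$
\mathrm{ES}_\alpha(Z)=\inf_{t\in\mathbb R}\big\{t+\tau^{-1}\mathbb E(Z-t)_+\big\}. \tag{1}
$$

**Moment assumptions.** The reference loss $L_0$ and the candidate losses $L_1,\dots,L_K$ have a joint law $P$ with marginals $P_0,\dots,P_K$. The class $\mathcal P$ consists of all $P$ such that

$$
\mathbb E|L_0|^p\le M_0,\qquad \max_{j\in[K]}\|L_j-L_0\|_{L^r}\le B. \tag{2}
$$

Set $\rho_j=\mathrm{ES}_\alpha(L_j)$, $\theta_j=\rho_j-\rho_0$, $\rho_\star=\min_{j\in[K]}\rho_j$, and $q_j=\inf\{t:\mathbb P(L_j\le t)\ge\alpha\}$.

**Observations.** The data form an array $(L_{i,j})$ with rows $1\le i\le n$ and columns $0\le j\le K$. Under *synchronized* evaluation, the rows are independent with law $P$. Under *independent* evaluation, all entries are independent and $L_{i,j}\sim P_j$.

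**Selection risk.** A selector $\widehat j\in[K]$ is a measurable function of the array and an independent random seed. For $\mathsf e\in\{\mathrm{sync},\mathrm{ind}\}$, let

$$
\mathfrak R_{\mathsf e}(n,K)=\inf_{\widehat j}\,\sup_{P\in\mathcal P}\,\mathbb E\big[\rho_{\widehat j}-\rho_\star\big],
$$

where the array is drawn according to protocol $\mathsf e$.

## 3 Main Minimax Result

Define the exponents

$$
a=p\Big(1-\frac1r\Big),\qquad d=p+2-\frac{2p}{r}=2a+2-p,\qquad \gamma=\frac ad. \tag{3}
$$

For $1\le p\le2$ we have $\gamma\le1/2$, with equality only at $p=2$. Put $\beta_{\rm sync}=1/2$ and $\beta_{\rm ind}=\gamma$.

**Theorem 1 (Minimax rates with explicit constants).** *Let $\alpha\in(0,1)$, $1\le p\le2\le r\le\infty$, and $M_0,B>0$. Under either protocol $\mathsf e$, if $K\ge1$ and $n\ge4\log(2K)$, then*

$$
\mathfrak R_{\mathsf e}(n,K)\le\frac{250\,(M_0^{1/p}+B)}{\tau\kappa}\Big(\frac{\log(2K)}{n}\Big)^{\beta_{\mathsf e}}. \tag{4}
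$$

*If $K\ge2$ and $n\ge\log K$, then*

$$
\mathfrak R_{\mathsf e}(n,K)\ge\frac{\min\{M_0^{1/p},B\}}{28}\Big(\frac{\log K}{n}\Big)^{\beta_{\mathsf e}}. \tag{5}
$$

*Both lower bounds remain true for selectors that are told $P_0$ and $q_0,\dots,q_K$.*

**Interpretation and scope.** Taking $1<p<2$, and $K\ge8$ in (5), gives every assertion of Zhong's Theorem 1, with $c_{\rm up}=4$ and $c_{\rm low}=1$. That paper treats $p=1$ as a separate extension, and its arXiv version does the same for $K=2$. Here neither case needs an additional argument.

## 4 Why Medians and Coin Tosses Suffice

**ES is a mean plus an easy remainder.** Let $S(u)=\mathbb P(Z>u)$. Since $\mathbb E(Z-t)_+=\int_t^\infty S(u)\,du$, formula (1) reads

$$
\tau\,\mathrm{ES}_\alpha(Z)=\mathbb EZ_++\inf_{t\in\mathbb R}\int_0^t\big(\tau-S(u)\big)\,du, \tag{6}
$$

where $\int_0^t=-\int_t^0$ for $t<0$. A first-moment bound confines $t$ to a fixed interval. The error in estimating the infimum is then at most the integrated error in estimating $S$, which a binomial variance controls.

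**The protocol matters only for the mean.** It remains to estimate $\mathbb E(L_j)_+-\mathbb E(L_0)_+$, say from $m$ rows. Paired differences have bounded variance, so the error is $O(m^{-1/2})$. Without pairs we truncate at a level $T$, as Zhong does. The bias is $O(T^{-a})$ and the variance is $O(T^{2-p}/m)$, so $T=m^{1/d}$ gives error $O(m^{-\gamma})$.

**A median handles all candidates.** We split the rows into about $2\log K$ blocks and take the median of the block estimates for each candidate. The largest of the $K$ errors then has the same expected order as the error for one candidate on one block. This is why $n/\log K$ appears in both rates.

**Exponential tails turn a shift into a coin bias.** Let $U$ be uniform on $(0,1)$, and consider the loss $s\,(\log(\pi/U))_+$. It is zero with probability $1-\pi$ and is otherwise exponential with mean $s$. Replacing $\pi$ by $(1-\eta)\pi$ moves the loss by only $O(s\eta)$ when $U$ is held fixed, and only on an event of probability $\pi$. This is what (2) requires. Yet the law of the nonzero values does not change. A selector with independent samples therefore learns only whether each loss is zero, which is a coin toss.

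## 5 Comparison with the Original Proof

Table 1 lists what each step replaces. The original proof can be shortened somewhat by using the family of its Appendix G.2 in place of its Gaussian mixtures, so we compare against that shorter route.

**Table 1: Ingredients of the two proofs.**

| Step | Zhong (2026) | This paper |
|---|---|---|
| Nonlinearity of ES | Cross-fitted quantiles and DKW (Lemma 3) | An integrated binomial variance |
| Synchronized estimation | Clipped score differences, conditional on a fitting fold (Lemma 7, Theorem 8) | The variance of a sample mean |
| Independent estimation | Winsorized scores and a four-term error bound (Lemmas 10–11, Theorem 12) | The bias and variance of a truncated mean |
| Maximum over candidates | Maximal Bernstein inequality (Lemma 6) | One moment of a median |
| Testing | Fano's inequality and a divergence bound for each family (Lemmas 13 and 22, Appendix G.2) | One second moment for coins |
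| ES gaps | Perturbation of the ES of a Gaussian mixture (Lemma 20), and a tilted density (Appendix G.2) | ES is proportional to the probability of heads |

## 6 Related Work

**The source theorem.** The problem and the rates are due to Zhong (2026), and we reuse four ideas from that paper:

- the Hölder bound on the difference of two truncation biases;
- the scaling of the rare tail in the independent lower bound;
- the atom at zero that fixes all quantiles (its Appendix G.2);
- the separation of $\mathbb EZ_+$ in (6), used there together with DKW for synchronized evaluation with $r=\infty$ (its Corollary 24).

Our contributions are the exponential-tail reduction to coin tossing, and the observation that (6) and a median reduce both upper bounds to second moments for every $r$.

**Robust estimation of means and tail risk.** Medians of block estimates go back to Nemirovsky & Yudin (1983), and Bubeck et al. (2013) analyze both medians and truncation under heavy tails. Kagrecha et al. (2022) and Bartl & Eckstein (2026) apply block methods to ES. Shibukawa & Ito (2026, Appendix E.2) bound the expected gap of a median-of-means selector. The moment bound in our Lemma 3 is a case of Larsen et al. (2021, Theorem 5), taken about an arbitrary center and proved here by a pointwise inequality. Controlling ES by the $L^1$ distance between distribution functions is the approach of Prashanth & Bhat (2022).

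**Testing lower bounds.** Finding a biased coin is the classical hard instance for best-arm identification (Mannor & Tsitsiklis, 2004). Wang et al. (2023) use Bernoulli instances for tail-risk bandits. The second-moment argument in our Lemma 4 is a standard substitute for Fano's inequality; see Guntuboyina (2011, Example II.8).

## 7 Scope and Conclusion

The separation between the two protocols comes from estimating a difference of means with and without pairs. The nonlinear part of ES costs only a square-root term in the upper bounds, and it vanishes on the hard instances.

**Limitations.** Our selector differs from Zhong's, so we do not reprove the guarantees for that paper's particular estimators or its fixed-confidence results. As in the original proof, the selector uses the class parameters. We have not optimized the constants or their dependence on $\alpha$.

## A Proof Map

The proof uses the definitions in Section 2, the exponents (3), and the identity (6). It invokes no result from the references.

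| Claim | Lemmas used | Proof |
|---|---|---|
| Both upper bounds (4) | 2 and 3 | Appendix C |
| Both lower bounds (5), with $P_0$ and the quantiles known | 4 | Appendix D |

## B Three Elementary Lemmas

Put $Q=1/\kappa\ge2$. For a nonincreasing function $S:\mathbb R\to[0,1]$, define

$$
\Phi(S)=\min_{|t|\le Q}\int_0^t\big(\tau-S(u)\big)\,du.
$$

**Lemma 2 (ES as a mean plus a remainder).** *Suppose $\mathbb E|Z|\le1$. Let $S(u)=\mathbb P(Z>u)$, and let $\widehat S(u)$ be the fraction of $m$ independent copies of $Z$ that exceed $u$. Then*

$$
\tau\,\mathrm{ES}_\alpha(Z)=\mathbb EZ_++\Phi(S),\qquad
\mathbb E\big|\Phi(\widehat S)-\Phi(S)\big|\le\frac{Q}{\sqrt m}.
$$

*Proof.* By Markov's inequality, $S(u)\le\kappa\le\tau$ for $u\ge Q$, and $S(u)\ge1-\kappa\ge\tau$ for $u\le-Q$. The integral in (6) is therefore nondecreasing in $t$ on $[Q,\infty)$ and nonincreasing on $(-\infty,-Q]$. This proves the identity. For the inequality, note that

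$$
\big|\Phi(\widehat S)-\Phi(S)\big|\le\int_{-Q}^{Q}\big|\widehat S(u)-S(u)\big|\,du.
$$

Each $\widehat S(u)$ has mean $S(u)$ and variance at most $1/(4m)$, so the integrand has expectation at most $1/(2\sqrt m)$. □

**Lemma 3 (Maximum of medians).** *Let $X_1,\dots,X_{2k-1}$ be independent random vectors in $\mathbb R^K$, and let $\theta\in\mathbb R^K$ satisfy $\mathbb E|X_{b,j}-\theta_j|\le\varepsilon$ for all $b,j$. If $\widehat\theta_j$ is the median of $X_{1,j},\dots,X_{2k-1,j}$, then*

$$
\mathbb E\max_{j\in[K]}|\widehat\theta_j-\theta_j|\le4K^{1/k}\varepsilon.
$$

*Proof.* Fix $j$. At least $k$ of the values $X_{b,j}$ are at least as far from $\theta_j$ as their median is. Hence

$$
|\widehat\theta_j-\theta_j|^k\le\sum_{J\subseteq[2k-1],\ |J|=k}\ \prod_{b\in J}|X_{b,j}-\theta_j|.
$$

The sum has at most $4^k$ terms, and by independence each has expectation at most $\varepsilon^k$. Summing over $j$ gives $\mathbb E\max_j|\widehat\theta_j-\theta_j|^k\le K(4\varepsilon)^k$. Jensen's inequality finishes the proof. □

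**Lemma 4 (Finding a biased coin).** *Let $K\ge2$ and $\pi,\eta\in(0,1/2]$ satisfy $n\pi\eta^2\le\frac14\log K$. Under hypothesis $v\in[K]$, put*

$$
\pi_v=(1-\eta)\pi,\qquad \pi_j=\pi\quad(0\le j\le K,\ j\ne v), \tag{7}
$$

*and let $I_{i,j}\sim\mathrm{Bernoulli}(\pi_j)$ be independent for $1\le i\le n$ and $0\le j\le K$. Let $\widehat j\in[K]$ be a function of these tosses and of an independent seed whose law does not depend on $v$. Then $\mathbb P_v(\widehat j\ne v)\ge1/7$ for some $v$.*

*Proof.* Let $\mathbb P_\circ$ be the law under which every toss has mean $\pi$, and let $\Lambda_v=d\mathbb P_v/d\mathbb P_\circ$. This ratio is a product over the $n$ tosses of coin $v$, so

$$
\mathbb E_\circ\Lambda_v^2
=\Big(\frac{\pi_v^2}{\pi}+\frac{(1-\pi_v)^2}{1-\pi}\Big)^n
=\Big(1+\frac{\pi\eta^2}{1-\pi}\Big)^n
\le e^{2n\pi\eta^2}\le\sqrt K.
$$

Since $\Lambda_{\widehat j}^2\le\sum_v\Lambda_v^2$, Jensen's inequality gives

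$$
\sum_{v=1}^K\mathbb P_v(\widehat j=v)=\mathbb E_\circ\Lambda_{\widehat j}
\le\Big(\sum_{v=1}^K\mathbb E_\circ\Lambda_v^2\Big)^{1/2}\le K^{3/4}.
$$

Some term on the left is thus at most $K^{-1/4}\le2^{-1/4}<6/7$. □

## C Fixed-Budget Upper Bounds

ES is positively homogeneous, so we may divide all losses by $M_0^{1/p}+B$ and multiply the resulting regret bound by the same factor. Because $p\le r$, the rescaled losses satisfy $\mathbb E|L_j|^p\le1$ and $\|L_j-L_0\|_{L^r}\le1$ for all $j$. In particular, Lemma 2 applies to each $L_j$. The positive parts $Y_j=(L_j)_+$ satisfy the same two bounds. Write $Y_{i,j}=(L_{i,j})_+$ and $\beta=\beta_{\mathsf e}$.

From a block of $m$ rows, estimate $\mu_j=\mathbb EY_j-\mathbb EY_0$ by

$$
\widehat\mu_j=\frac1m\sum_{i=1}^m\big(Y_{i,j}\wedge T-Y_{i,0}\wedge T\big).
$$

**Synchronized evaluation.** Take $T=\infty$. The summands are independent, with mean $\mu_j$ and second moment at most $1$, since $r\ge2$. Thus $\mathbb E|\widehat\mu_j-\mu_j|\le m^{-1/2}$.

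**Independent evaluation.** Take $T=m^{1/d}$. For $y\ge0$ we have $(y\wedge T)^2\le T^{2-p}y^p$, so by (3),

$$
\operatorname{Var}\widehat\mu_j\le2T^{2-p}/m=2T^{-2a}.
$$

The bias depends only on the marginals, so we may compute it under the joint law $P$. The inequalities of Hölder and Markov yield

$$
\begin{aligned}
|\mathbb E\widehat\mu_j-\mu_j|
&=\big|\mathbb E\big[(Y_j-T)_+-(Y_0-T)_+\big]\big|\\
&\le\mathbb E\big[|Y_j-Y_0|\,\mathbf 1_{\{\max(Y_j,Y_0)>T\}}\big]
\le(2T^{-p})^{1-1/r}\le2T^{-a}.
\end{aligned}
$$

Thus $\mathbb E|\widehat\mu_j-\mu_j|\le4T^{-a}=4m^{-\gamma}$.

**Completion of (4).** Let $\widehat S_j$ be the empirical survival function of column $j$ within the block, and set

$$
X_j=\tau^{-1}\big(\widehat\mu_j+\Phi(\widehat S_j)-\Phi(\widehat S_0)\big).
$$

Under either protocol, Lemma 2 and the triangle inequality give

$$
\mathbb E|X_j-\theta_j|\le\frac{4m^{-\beta}+2Qm^{-1/2}}{\tau}\le\frac{4}{\tau\kappa}\,m^{-\beta}. \tag{8}
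$$

Now let $k=\lceil\log(2K)\rceil$, so that $K^{1/k}\le e$ and $2k-1\le4\log(2K)\le n$. Form $2k-1$ disjoint blocks, each with

$$
m=\Big\lfloor\frac{n}{2k-1}\Big\rfloor\ge\frac{n}{8\log(2K)}
$$

rows. The blocks are independent under both protocols. Let $\widehat\theta_j$ be the median of the block values of $X_j$, and let $\widehat j$ be the first index in $[K]$ that minimizes $\widehat\theta_j$. Its regret is at most $2\max_j|\widehat\theta_j-\theta_j|$. By Lemma 3 and (8),

$$
\mathbb E\big[\rho_{\widehat j}-\rho_\star\big]\le\frac{32e}{\tau\kappa}\Big(\frac{8\log(2K)}{n}\Big)^{\beta}.
$$

Since $\beta\le1/2$ and $32e\sqrt8<250$, this proves (4). □

## D Matching Fixed-Budget Lower Bounds

Put $x=(\log K)/n\le1$ and $\lambda=\min\{M_0^{1/p},B\}$. For each protocol we choose $\pi$ and $\eta$, and for each $v\in[K]$ we build a law in $\mathcal P$ from the probabilities (7).

Every loss below is nonnegative and has $\mathbb P(L_j>0)\le\tau$. For such a loss, the integrand in (6) is negative when $u<0$ and nonnegative when $u\ge0$. The infimum is therefore attained at $t=0$, and

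$$
\rho_j=\mathbb EL_j/\tau,\qquad q_j=0. \tag{9}
$$

### D.1 Synchronized Evaluation: Independent Coins

Take $\pi=\tau/2$ and $\eta=\sqrt x/2$, so that $n\pi\eta^2=(\tau/8)\log K$. For $0\le j\le K$, let $L_j=\lambda I_j$, where the $I_j\sim\mathrm{Bernoulli}(\pi_j)$ are independent. All losses lie in $[0,\lambda]$, so (2) holds.

The synchronized array is $(\lambda I_{i,j})$, so Lemma 4 applies to every selector. By (9), each candidate other than $v$ has regret

$$
\lambda\pi\eta/\tau=\lambda x^{1/2}/4.
$$

### D.2 Independent Evaluation: Coins with Exponential Sizes

Take

$$
s=x^{-1/d}\ge1,\qquad \pi=\frac\tau2\,s^{-p},\qquad \eta=\frac12\,s^{p/r-1}.
$$

Then $\pi,\eta\le1/2$ and $n\pi\eta^2=(\tau/8)\,ns^{-d}=(\tau/8)\log K$. Using a single $U$ uniform on $(0,1)$, define

$$
L_j=\lambda s\Big(\log\frac{\pi_j}{U}\Big)_+,\qquad 0\le j\le K.
$$

For $y\ge0$ we have $\mathbb P(L_j>y)=\pi_je^{-y/(\lambda s)}$. Hence $L_j$ has the law of $\lambda sI_jW$, where $I_j\sim\mathrm{Bernoulli}(\pi_j)$ and $W$ is an independent exponential variable with mean one.

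**Class membership.** Since $\mathbb EW^p\le(\mathbb EW^2)^{p/2}\le2$,

$$
\mathbb EL_0^p\le2\pi(\lambda s)^p=\tau\lambda^p\le M_0.
$$

Only candidate $v$ differs from the reference. Using $-\log(1-\eta)\le2\eta$, we get

$$
0\le L_0-L_v\le2\eta\lambda s\,\mathbf 1_{\{U<\pi\}}=\lambda s^{p/r}\,\mathbf 1_{\{U<\pi\}}.
$$

Thus $\|L_v-L_0\|_{L^r}\le\lambda(s^p\pi)^{1/r}\le B$, also when $r=\infty$, and (2) holds.

**Reduction to coins.** The independent array has the law of $(\lambda sI_{i,j}W_{i,j})$, where the $W_{i,j}$ are independent copies of $W$, independent of the tosses. Their law does not depend on $v$, so we may regard them as part of the seed. Lemma 4 then applies to every selector. By (9), each candidate other than $v$ has regret

$$
\lambda s\pi\eta/\tau=\lambda s^{-a}/4=\lambda x^{\gamma}/4.
$$

**Completion of Theorem 1.** Under either protocol, Lemma 4 gives each selector a hypothesis under which it errs with probability at least $1/7$. Every error costs $\lambda x^{\beta_{\mathsf e}}/4$, so the expected regret is at least $\lambda x^{\beta_{\mathsf e}}/28$. This is (5).

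Within each construction, $P_0$ is the same for all $v$, and every $q_j$ is zero. A selector that is told these quantities receives the same constants under all $K$ hypotheses, so the same bound applies to it. □
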